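# Deciding Whether Latent Variables Can Faithfully Explain Correlated Errors Is NP-Hard, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes et al. (1996) showed that replacing each correlated error of a linear model by a latent common cause preserves the entailed zero partial correlations, but can lose covariance matrices. This leaves open when some other latent variable model will do. We show that for every ε > 0 it is NP-hard to distinguish two kinds of n × n covariance matrices, even when all of their zero partial correlations are known. A matrix of the first kind has a faithful linear latent variable model. For a matrix of the second kind, no model built from independent causes, linear or not, accounts for the zero correlations by absence of common causes, even after every correlation is divided by $n^{1-\varepsilon}$. The exponent is optimal, since after division by n − 1 one latent variable per correlated pair always suffices. We also show that it is coNP-hard to decide whether a non-recursive path diagram has a latent variable model that keeps its d-separation relations and reproduces all of its covariance matrices.

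---

A covariance matrix Σ is **faithful** to a graph if its zero partial correlations are exactly the graph's d-separation relations among the measured variables. We say that Σ has a **faithful linear explanation** if it is generated by a recursive linear structural equation model (SEM) with latent variables and uncorrelated errors, and is faithful to the graph of that model. Correlated errors are usually read as shorthand for such an explanation.

Spirtes et al. (1996) proved that a path diagram G entails the same zero partial correlations as the directed graph Transform(G), which has one latent variable for each double-headed arrow. They also found a covariance matrix of G that Transform(G) cannot generate. Their proof gets around this by building a separate latent variable model for each d-separation relation. Whether one model can serve for all of the relations at once is the question of whether Σ is compatible with the Markov and Faithfulness assumptions at all. Our main result, Theorem 2, is that this question is NP-hard with essentially the largest possible gap. The Appendix contains the terminology and the published results (A)–(F) that we use.

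Such explanations are known not always to exist (Richardson and Spirtes 2002; compare Wood and Spekkens 2015). Latent variables on cliques reproduce all of the covariance matrices of a diagram without directed edges exactly when the diagram is chordal (Agler et al. 1988, Drton and Yu 2010). Fox et al. (2015) extended the chordality criterion to chain graphs and arbitrary acyclic latent structures. For a *given* latent structure, Kela et al. (2020) found a semidefinite test that is valid for non-linear models as well. The hardness results of Chickering et al. (2004) and Markham and Grosse-Wentrup (2020) concern finding a *small* model, whereas we place no bound on the model. Hardness of membership in related cones has been obtained by the ellipsoid method (Dickinson and Gijben 2014), but that method concerns matrices very near the boundary.

Let **G(Σ)** be the path diagram with no directed edges in which $i \leftrightarrow j$ if and only if $\Sigma_{ij} \neq 0$. Call Σ **explicable** if it is the covariance matrix of variables $X_1,\dots,X_n$ such that

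- each $X_i$ is a function of some of finitely many mutually independent **sources**, and
- $X_i$ and $X_j$ share no source when $\Sigma_{ij}=0$.

This is a very weak requirement. In a recursive SEM with independent errors, linear or not, each variable is a function of the errors of its ancestors. The same is true in a non-recursive linear SEM. Variables that are d-separated given the empty set have no common ancestor. So if Σ is not explicable, no model of either kind generates Σ faithfully.

For t ≥ 1, the **attenuation** $\Sigma_t$ is Σ with its diagonal multiplied by t. It results from adding independent measurement errors, and it divides every correlation by t.

For an undirected graph H, let **C(H)** be the set of sums of positive semidefinite matrices, each of which is supported on a clique of H. Let ω(H) be the size of the largest clique. We regard G(Σ) as an undirected graph where convenient. Finally, let

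$$v(\Sigma)=\frac{\sum_{i,j}\Sigma_{ij}}{\sum_i \Sigma_{ii}} .$$

The decomposition in the first lemma is due to Kela et al. (2020).

**Lemma 1:** Suppose that $X_1,\dots,X_n$ are functions of independent sources, that they have covariance matrix Σ, and that variables not adjacent in H share no source. Then Σ is in C(H), and v(Σ) ≤ ω(H).

**Proof.** By (A), Σ is the sum, over non-empty sets S of sources, of the covariance matrices of the S-components of the $X_i$. The variables with a non-zero S-component share a source, so they form a clique. Hence Σ is in C(H). It is therefore a sum of matrices $mm^{\top}$ in which the vector m has at most ω(H) non-zero entries. For each of these, $(\sum_i m_i)^2 \le \omega(H)\sum_i m_i^2$. ∴

For example, let five variables of variance 1 form a pentagon, with correlation 0.6 between neighbors and 0 otherwise. This matrix is positive definite. It is not explicable, because v(Σ) = 2.2 and ω = 2. Enough attenuation always removes such an obstruction, by a standard diagonal dominance argument (see Boman et al. 2005).

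**Theorem 1:** If Σ is a positive definite n × n matrix, n ≥ 2, and t ≥ n − 1, then some linear parameterization of Transform(G(Σ)) has marginal covariance matrix $\Sigma_t$.

**Proof.** Rescale so that Σ has unit diagonal. Give the latent variable for $i \leftrightarrow j$ variance 1 and coefficients $\sqrt{|\Sigma_{ij}|}$ and $\mathrm{sign}(\Sigma_{ij})\sqrt{|\Sigma_{ij}|}$. Give the error of $X_i$ the variance $t-\sum_{j\ne i}|\Sigma_{ij}|$, which is positive. ∴

One might hope to do much better by choosing the latent variables carefully. To show that this cannot be decided efficiently, we will turn a Boolean formula into a matrix with large v. If the formula is unsatisfiable, the graph of the matrix will have only small cliques. If it is satisfiable, the matrix will consist of the second moments of a random clique.

The hardness of approximating ω (Håstad 1999) is not enough for this, because the reduction must write down those moments without knowing any large clique. Feige and Kilian (1998) used randomized proofs to bound first moments. We need every second moment exactly. Locally simulatable proofs were used for a similar purpose, in a quantum marginal problem, by Broadbent and Grilo (2020).

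We begin by disposing of accidental zero partial correlations.

**Lemma 2:** Let M be a positive semidefinite n × n matrix with trace at least 1. There is a positive definite integer matrix Σ, computable in polynomial time when M is rational, such that

(i) G(Σ) = G(M), and Σ is faithful to G(Σ);

(ii) v(Σ) ≥ v(M)/2;

(iii) if M is in C(G(M)), then Σ has a faithful linear explanation.

**Proof.** Let q = n! + 1 and $K=2n^2q^2$. For i ≠ j, set $\Sigma_{ij}=0$ if $M_{ij}=0$. Otherwise let $\Sigma_{ij}$ be the least integer that is at least $KM_{ij}$ and is congruent to q modulo $q^2$. Let $\Sigma_{ii}$ be the least integer that is at least $KM_{ii}+nq^2$ and is congruent to 1 modulo q. Then G(Σ) = G(M).

The matrix Δ = Σ − KM has off-diagonal entries in $[0,q^2)$ and diagonal entries in $[nq^2,nq^2+q)$. As in Theorem 1, Δ is the sum of a positive diagonal matrix and a member of C(G(M)). So Σ is positive definite. The entries of Δ are non-negative and its trace is at most K, which gives (ii).

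Let $A=\{i,j\}\cup \mathbf Z$. The partial correlation $\rho_{ij.\mathbf Z}$ vanishes exactly when the (i,j) cofactor of the principal submatrix $\Sigma_A$ does. Expanding the determinant shows that this cofactor is

$$\sum_{P}(-1)^{|P|}\Big(\prod_{e\in P}\Sigma_e\Big)\det \Sigma_{A\setminus P},$$

where P ranges over the paths of G(Σ) from i to j within A, and |P| is the number of edges of P. There is no such path exactly when i and j are d-separated given **Z**, and then the cofactor is zero. Otherwise suppose that there are c shortest paths, each of length d. Every principal minor is congruent to 1 modulo q, so the cofactor is congruent to $(-1)^d c\,q^d$ modulo $q^{d+1}$. Since 0 < c < q, it is not zero. This proves (i).

Under the hypothesis of (iii), Σ is a positive diagonal matrix plus a sum of matrices $mm^\top$ supported on cliques. Introduce one latent variable of variance 1 for each m, with coefficients m. Two measured variables then have a common parent exactly when they are adjacent in G(Σ). So this model has the d-separation relations of G(Σ), and (i) completes the proof. ∴

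The next lemma rewrites a formula so that any small part of a random solution has a known distribution. Splitting variables into random shares for this purpose is an idea from cryptography (Dwork et al. 1992, Ishai et al. 2003).

**Lemma 3:** Fix k ≥ 2. Let ψ be a conjunction of clauses, each with three literals on distinct variables. One can construct in polynomial time a system Ψ of equations modulo 2, each solvable and each with $(2k+1)^3+2$ unknowns, such that

(i) if every truth assignment falsifies at least a fraction γ of the clauses, then every assignment to the unknowns violates at least a fraction $\gamma/(2k+1)^3$ of the equations;

(ii) if ψ is satisfiable, then Ψ has a random solution whose restriction to the unknowns of any set of at most 2k equations is uniformly distributed over the solutions of that set.

**Proof.** Let ℓ = 2k + 1. Replace each variable x by ℓ unknowns, its **shares**, whose sum stands for x. The indicator that a literal is false is x or x + 1. Write it as a sum of ℓ terms, one for each share, absorbing any constant into the first term.

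Multiplying out, the indicator that a given clause is false is $\sum_\tau w_\tau$, where τ ranges over $\{1,\dots,\ell\}^3$ and $w_\tau$ involves one share of each of the three variables. For this clause introduce a new unknown $p_{\tau\tau'}=p_{\tau'\tau}$ for each pair τ ≠ τ′, and the $\ell^3$ equations

$$\sum_{\tau'\ne\tau}p_{\tau\tau'}=w_\tau . \qquad (1)$$

Adding these gives $\sum_\tau w_\tau=0$. So every falsified clause has a violated equation, which proves (i).

For (ii), fix a satisfying truth assignment. Independently for each variable, choose its shares uniformly subject to their sum. On a connected graph, prescribed sums modulo 2 at the vertices can be met by values on the edges exactly when they total zero, and the number of ways of doing so is then always the same. Hence for each clause we can independently choose a uniform solution of (1).

Now take at most 2k equations. They involve fewer than ℓ shares of each variable, so the shares they involve are independent and uniform. Condition on all of the shares. In each clause the omitted indices τ form a non-empty complete graph. So every solution of the chosen equations in their own p-unknowns has the same number of extensions, and these solutions are equally likely. Their number does not depend on the shares, because each chosen equation contains an unknown $p_{\tau\tau'}$ with τ′ omitted, which occurs in no other chosen equation. The joint distribution is therefore uniform. ∴

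We now combine Lemma 3 with the graph test of Samorodnitsky and Trevisan (2000), following the analysis of Håstad and Wigderson (2003). We alter the noise and the acceptance rule so that a correct proof is always accepted. The passage from tests to cliques is that of Feige et al. (1996).

**Lemma 4:** Fix k ≥ 2, and let $F=4^k(k+1)^k$ and $s=9(k+1)^k2^{-k^2}$. Let φ be a Boolean formula, and let $2^m$ be at least a certain polynomial in its length. In time polynomial in $2^m$ one can compute a symmetric, non-negative rational matrix $M^0$, indexed by pairs (T,o) with $T\in\{0,1\}^m$ and $1\le o\le F$, such that

(i) for each T and T′, the entries of the (T,T′) block sum to 1, and this block is diagonal if T = T′;

(ii) if φ is satisfiable, there is a random function O with $M^0_{(T,o),(T',o')}=\Pr(O(T)=o,\ O(T')=o')$;

(iii) if φ is unsatisfiable, every principal submatrix whose entries are all positive has fewer than $s2^m$ rows.

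**Proof.** We first define a random test and bound its acceptance probability. Then we read $M^0$ off from pairs of tests.

Apply (B) and Lemma 3 to φ. Take $r^2$ disjoint copies of the resulting system, where r is a constant to be chosen. Pick r equations independently and uniformly, and pick one unknown uniformly from each. Call the tuple of equations W and the tuple of unknowns U. A **label** of W is a tuple consisting of a solution of each of its equations, and a label of U is a tuple of r bits. Let $\Lambda_W$ and $\Lambda_U$ be the sets of labels, and let $\pi:\Lambda_W\to\Lambda_U$ be restriction.

Suppose that φ is unsatisfiable. For a single equation and unknown, any labeling disagrees with probability at least a positive constant, by Lemma 3(i). That constant does not depend on the number of copies. By (C) we can choose r, depending only on k, so that for every labeling λ of the tuples

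$$\Pr\big(\pi(\lambda(W))=\lambda(U)\big)\le 4^{-k^2}/k. \qquad (2)$$

By averaging, (2) also holds for random labelings.

A **family of tables** consists of a function $A_U:\{\pm1\}^{\Lambda_U}\to\{\pm1\}$ for each U, and an odd function $B_W:\{\pm1\}^{\Lambda_W}\to\{\pm1\}$ for each W. A **test** is drawn as follows. Draw U. Draw $W_1,\dots,W_k$ independently from the distribution of W given U, with restriction maps $\pi_1,\dots,\pi_k$. Then draw independent uniform functions

$$f_i:\Lambda_U\to\{\pm1\},\qquad g_j:\Lambda_{W_j}\to\{\pm1\},\qquad \iota_j:\Lambda_{W_j}\to\{0,1,\dots,k\}$$

for 1 ≤ i, j ≤ k. Let $\mu_{ij}$ be −1 where $\iota_j=i$, and 1 elsewhere. The **outcome** of the test on a family of tables is the list of values

$$a_i=A_U(f_i),\qquad b_j=B_{W_j}(g_j),\qquad c_{ij}=B_{W_j}\big((f_i\circ\pi_j)\,g_j\,\mu_{ij}\big).$$

Put $z_{ij}=a_ib_jc_{ij}$. The outcome is **accepting** if for each j at most one i has $z_{ij}=-1$. There are exactly F accepting outcomes.

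A common solution σ of the equations in $W_1,\dots,W_k$ defines tables $A_U(f)=f(\sigma|_U)$ and $B_{W_j}(g)=g(\sigma|_{W_j})$. For these, $z_{ij}=\mu_{ij}(\sigma|_{W_j})$, so the outcome is accepting. We call it the outcome **produced** by σ.

We will now show that if φ is unsatisfiable, then for every family of tables

$$\Pr(\text{the outcome is accepting})\le 2(k+1)^k2^{-k^2}. \qquad (3)$$

For a non-empty set S of pairs (i,j), let $z_S=\prod_{(i,j)\in S}z_{ij}$. By symmetry suppose that (1,1) is in S. Then

$$z_S=A'(f_1)\,B'(g_1)\,B_{W_1}\big((f_1\circ\pi_1)\,g_1\,\mu_{11}\big).$$

Here A′ collects the factors $a_i$ and all factors with j ≥ 2, while B′ collects the factors $b_1$ and the factors $c_{i1}$ with i ≥ 2. The function A′ is determined by U, by $f_2,\dots,f_k$, and by $(W_j,g_j,\iota_j)$ for j ≥ 2. Given U, it is therefore independent of $W_1$ and $\iota_1$.

Condition on U, on all of the $W_j$, and on all of the $f_i$, $g_j$ and $\mu_{ij}$ other than $f_1$, $g_1$ and $\mu_{11}$. This fixes A′, B′, and the set R of labels at which $\iota_1\ge2$. The function $\mu_{11}$ equals 1 on R, and is uniformly random off R. For $\beta\subseteq\Lambda_{W_1}$, let $\beta^*$ be the set of labels of U that have an odd number of preimages in β. Fourier expansion of $B_{W_1}$ shows that the conditional expectation of $z_S$ is

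$$\sum_{\beta\subseteq R}\hat A'(\beta^*)\,\hat B'(\beta)\,\hat B_{W_1}(\beta).$$

Because $B_{W_1}$ is odd, only sets β of odd size contribute, and for these $\beta^*$ is non-empty. A given β is contained in R with probability $\theta^{|\beta|}$, where θ = (k−1)/(k+1). Also $|\beta|\,\theta^{|\beta|}\le 1/(1-\theta)\le k$. By the Cauchy–Schwarz inequality and $\sum_\beta\hat B'(\beta)^2=1$,

$$(E z_S)^2\le k\;E\sum_\beta \frac{\hat A'(\beta^*)^2\,\hat B_{W_1}(\beta)^2}{|\beta|}. \qquad (4)$$

Label the tuples at random as follows. For W, draw β with probability $\hat B_W(\beta)^2$ and take a uniform member of β. For U, draw A′ from its distribution given U, draw α with probability $\hat A'(\alpha)^2$, and take a uniform member of α (any label if α is empty). When $\alpha=\beta^*$, the labels agree with probability at least 1/|β|. So the expectation on the right of (4) is at most the probability of agreement, and (2) gives $|Ez_S|\le 2^{-k^2}$.

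Each particular array $(z_{ij})$ therefore has probability at most

$$2^{-k^2}\Big(1+\sum_{S\neq\emptyset}|Ez_S|\Big)\le 2\cdot2^{-k^2}.$$

There are $(k+1)^k$ accepting arrays, which proves (3).

In each of the r coordinates, the k equations of a test share an unknown, and so come from one copy of the system. Call a test **spread** if its r coordinates use r different copies. This has probability at least 1/2. There are polynomially many tests, and we require $2^m$ to be at least their number.

Form a list of $2^m$ spread tests, in which a test with probability p conditional on being spread occurs at most $\lfloor 2^{m+1}p\rfloor$ times. This is possible because these bounds sum to at least $2^m$. Index the list by T. If φ is unsatisfiable, then by (3) every family of tables has accepting outcomes on less than a fraction s of the list.

For T and T′, consider all common solutions of the equations that occur in either test. Define $M^0_{(T,o),(T',o')}$ to be the fraction of these solutions that produce outcome o on T and outcome o′ on T′. Only a constant number of unknowns is involved, so this fraction can be found by enumeration. Property (i) is immediate.

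Two spread tests contain at most 2k equations from each copy. If φ is satisfiable, take the random solution of Lemma 3(ii) independently in each copy, and let O(T) be the outcome that it produces on T. This gives (ii).

Finally, take a principal submatrix with positive entries. By (i), its rows belong to distinct T. Each row prescribes some table values, and by oddness prescribes $B_W(-g)$ along with $B_W(g)$. Any two of these prescriptions are met by the tables of a single solution, so no two conflict. They extend to a family of tables with accepting outcomes on all of these T, and (iii) follows. ∴

**Theorem 2:** For each ε with 0 < ε < 1 there is a polynomial time algorithm that converts a Boolean formula φ into a positive definite integer matrix Σ, of some order n, such that Σ is faithful to G(Σ) and

(a) if φ is satisfiable, then Σ has a faithful linear explanation;

(b) if φ is unsatisfiable, then $\Sigma_t$ is not explicable for any t with $1\le t\le n^{1-\varepsilon}$.

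**Proof.** We will take a principal submatrix of a tensor power of $M^0$, possibly with repeated rows, and apply Lemma 2. The rows are selected by a disperser, as in Zuckerman (2007).

Let δ = ε/3, and let c be the constant that (D) gives for δ. With F and s as in Lemma 4, log F / log(1/s) tends to 0 as k grows. Fix k so that s < 1 and c log F ≤ δ log(1/s).

Take the function Dis of (D), with N large enough that Lemma 4 applies to m and that $N^\delta\ge2$. An N polynomial in the length of φ suffices. Then $2^m\le N/s$, by applying (D) to the whole of {1,…,N}, and $F^D\le N^\delta$ by the choice of k.

Index a matrix M by the tuples $(x,o_1,\dots,o_D)$ with 1 ≤ x ≤ N and $1\le o_h\le F$, and set

$$M_{(x,o),(x',o')}=\prod_{h=1}^{D}M^0_{(\mathrm{Dis}(x,h),\,o_h),\ (\mathrm{Dis}(x',h),\,o'_h)} .$$

Its order is $n=NF^D\le N^{1+\delta}$, and it can be computed in polynomial time. By Lemma 4(i), each (x,x′) block sums to 1 and each (x,x) block is diagonal. So M has trace N, and v(M) = N. If M is positive semidefinite, which can be checked in polynomial time, the algorithm outputs the matrix Σ of Lemma 2.

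Suppose that φ is satisfiable. Let $O_1,\dots,O_D$ be independent copies of the random function O. Let ξ be the random vector whose entry at $(x,o_1,\dots,o_D)$ is 1 if $O_h(\mathrm{Dis}(x,h))=o_h$ for every h, and is 0 otherwise. Then $M=E(\xi\xi^\top)$. Since ξ is non-negative, every value that it takes with positive probability is supported on a clique of G(M). Thus M is in C(G(M)), and (a) follows from Lemma 2(iii).

Suppose next that φ is unsatisfiable and M is positive semidefinite. Take a clique of G(M) with at least two members. The corresponding principal submatrix has positive entries, on the diagonal as well because M is positive semidefinite. The members have distinct first coordinates x; let X be the set of these.

For each h, the indices $(\mathrm{Dis}(x,h),o_h)$ of the members give a principal submatrix of $M^0$ with positive entries. By Lemma 4(iii), $|\mathrm{Dis}(X,h)|<s2^m$ for every h. By (D), $|X|<N^\delta$. Hence $\omega(G(\Sigma))<N^\delta$. If $\Sigma_t$ is explicable, Lemmas 1 and 2 give

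$$\frac{N}{2t}\le\frac{v(\Sigma)}{t}\le v(\Sigma_t)\le\omega(G(\Sigma))<N^\delta .$$

Therefore $t>N^{1-\delta}/2\ge N^{1-2\delta}\ge n^{1-\varepsilon}$, which is (b).

If M is not positive semidefinite, then φ is unsatisfiable, and the algorithm outputs a fixed matrix that satisfies the conclusion of (b). To obtain one, apply Lemma 2 to the matrix in (E) and use Lemma 1 in the same way. ∴

It follows that deciding whether a covariance matrix is faithfully generated by some latent variable model is NP-hard. This is so whether the models allowed are linear and recursive, linear and non-recursive, or recursive with arbitrary equations. The difficulty does not lie in finding the zero partial correlations, which can be read off from G(Σ).

Theorem 1 places the least attenuation that makes Σ explicable between 1 and n − 1. Unless P = NP, no polynomial time algorithm approximates it within a factor $n^{1-\varepsilon}$. Unless NP = coNP, there is also no sound system of short, efficiently checkable refutations that covers all matrices with the property in (b).

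We turn now from single matrices to whole models. A **causal replacement** of a path diagram G is a directed graph with latent variables that has the same d-separation relations as G among the measured variables, and whose linear parameterizations with uncorrelated errors generate every covariance matrix of G. It is what Transform(G) would have been if it lost nothing.

**Theorem 3:** It is coNP-hard to decide whether a path diagram, in which directed cycles are allowed, has a causal replacement.

**Proof.** Let ψ be a formula in 3-CNF with at least two clauses and at least two variables. We will construct a diagram G that has a causal replacement if and only if ψ is unsatisfiable.

Start with a cycle whose vertices we call **junctions** and whose edges we call **links**. It has one link for each clause on the way from junction a to junction b, and one link for each variable on the way back. Replace each link by parallel paths of length two. Their middle vertices, the **choices**, are the literals of the clause or the two truth values of the variable. Call the resulting graph H.

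Let P and R be the sets of vertices strictly between a and b on the clause side and on the variable side respectively. Let H′ be the graph on the same vertices in which all pairs are adjacent, with two exceptions:

- a is not adjacent to b;
- p in P is not adjacent to r in R, unless p is a literal and r is the truth value that falsifies it.

H is a subgraph of H′. No three vertices of H′ are pairwise non-adjacent, so its induced paths have at most four vertices.

The double-headed arrows of G form the disjoint union of H and a new copy of each induced path of H′. The **block** of a vertex u of H consists of u and all of its copies. The directed edges of G join every two vertices of the same block, in both directions. G has polynomial size.

Let G′ be the directed graph with the same directed edges as G, a latent parent for each copied edge, and a latent parent for each clique of H′ with two or three vertices. We claim that in both Transform(G) and G′, i and j are d-separated given **Z** exactly when their blocks lie in different components of the subgraph of H′ induced by the blocks that meet {i,j} ∪ **Z**.

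We use the moral graph criterion in (F). The measured ancestors of {i,j} ∪ **Z** are just the members of those blocks. The children of a latent variable lie in pairwise adjacent blocks, so no path of the moral graph joins different components. Conversely, distinct blocks in one component are joined by an induced path. The latent variables on the copy of that path connect i to j in the moral graph while avoiding **Z**. Vertices of the same block are adjacent. This proves the claim.

Suppose that ψ is unsatisfiable. To show that G′ is a causal replacement, it is enough to generate every error covariance matrix of G from the latent variables of G′ and private errors. Subtract a small multiple of the identity for the private errors. The copied paths are chordal, so (F) takes care of them. There remains a positive definite matrix Ω supported on H.

For a choice u on the link between junctions y and y′, let $Q^u=\Omega_{\cdot u}\Omega_{u\cdot}/\Omega_{uu}$. It is supported on the triangle {u,y,y′} of H′. No two choices are adjacent in H, so $\Omega'=\Omega-\sum_uQ^u$ is a Schur complement. It is positive semidefinite and is supported on the cycle of junctions. Moreover $\Omega'_{yy'}=-\sum_u Q^u_{yy'}$, summing over the choices on that link.

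On each link with $\Omega'_{yy'}\ne0$, pick at random a choice u for which $Q^u_{yy'}$ has the opposite sign, with probability proportional to $|Q^u_{yy'}|$. Add $|\Omega'_{yy'}/Q^u_{yy'}|\,Q^u$ to Ω′, which cancels the entry at (y,y′). On the other links pick any choice and add nothing. The result $\Omega^*$ is positive semidefinite, and is supported on the cycle through the junctions and the picked choices. The expected multiple of each $Q^u$ that is added is at most 1. So Ω is $E(\Omega^*)$ plus non-negative multiples of the $Q^u$.

The picked truth values falsify some clause. Hence some picked literal p is adjacent in H′ to a picked truth value r. Join p to r, join p to the vertices of the cycle in P ∪ {a,b}, and join r to those in R ∪ {a,b}. This triangulates the cycle within H′. By (F), $\Omega^*$ is a sum of positive semidefinite matrices supported on triangles of H′. So is Ω, as required.

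Suppose instead that ψ is satisfiable. Take the cycle of H through a satisfying assignment and one true literal of each clause. Let $P_0\subseteq P$ and $R_0\subseteq R$ be its two arcs strictly between a and b. No vertex of $P_0$ is adjacent in H′ to a vertex of $R_0$.

Define a symmetric matrix on this cycle as follows. Its diagonal is 1 at a, at b, and at one vertex of each arc. Its entry is 0.6 on both edges at a and on the edge from b into $P_0$, and −0.6 on the edge from b into $R_0$. All other entries are 0. Since $0.6\sqrt2<1$, it is positive definite on the vectors that are constant on each arc. It therefore becomes positive definite after adding a large multiple of the Laplacians of the two arcs. Extend it by the identity, and set all linear coefficients to zero. This gives a covariance matrix Σ of G.

Let Y and Y′ be the sums of the variables on $P_0$ and on $R_0$. Under Σ, each of $X_a$, $X_b$, Y and Y′ has variance 1, and

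$$\mathrm{cov}(X_a,Y+Y')+\mathrm{cov}(X_b,Y-Y')=2.4. \qquad (5)$$

In a causal replacement, vertices that are not adjacent in H′ have no common ancestor. By Lemma 1, the restriction of Σ to the cycle would then be a sum of matrices $mm^\top$ supported on cliques of H′. Let η and η′ be the sums of such an m over the two arcs. Then $m_am_b=\eta\eta'=0$, and so

$$m_a(\eta+\eta')+m_b(\eta-\eta')\le \tfrac12\,(m_a^2+m_b^2+\eta^2+\eta'^2).$$

Summing over m bounds the left side of (5) by 2, a covariance form of the inequality of Clauser et al. (1969). This contradicts (5). ∴

The graphs in Theorem 2 have unbounded degree. When G(Σ) has only polynomially many maximal cliques, explicability is a semidefinite feasibility problem of polynomial size. The diagrams in Theorem 3 use feedback, so that theorem does not settle the question of Fox et al. (2015) about acyclic diagrams.

## Appendix

A **path diagram** has directed edges and double-headed arrows. In a linear SEM with that diagram, each variable is a linear function of its parents plus an error. The equations are assumed to be uniquely solvable. The covariance matrix of the errors is positive definite, and is zero for pairs not joined by a double-headed arrow. The SEM is **recursive** if there are no directed cycles.

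**Transform(G)** is obtained from G by replacing each double-headed arrow with a new latent parent of its two endpoints. In a directed graph, i and j are **d-separated** given **Z** if every path between them contains either a non-collider in **Z** or a collider with no descendant in **Z**. Each vertex counts as its own ancestor and descendant. By d-separation in a path diagram G we mean d-separation in Transform(G).

A matrix is **supported on a set** of vertices if it vanishes outside the corresponding principal submatrix. It is **supported on a graph** if it is supported on the vertices of the graph and vanishes at distinct non-adjacent pairs. A graph is **chordal** if it has no induced cycle of length greater than three.

A function $B:\{\pm1\}^\Lambda\to\{\pm1\}$ has the Fourier expansion $B(g)=\sum_{\beta\subseteq\Lambda}\hat B(\beta)\prod_{\lambda\in\beta}g(\lambda)$, in which $\sum_\beta\hat B(\beta)^2=1$. It is **odd** if B(−g) = −B(g).

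The following published results are used above.

**(A)** (Efron and Stein 1981.) The space of square integrable functions of finitely many independent sources is an orthogonal sum of subspaces, one for each set S of sources. The empty set corresponds to the constants. A function of the sources in S′ has zero S-component unless S ⊆ S′.

**(B)** (Arora et al. 1998.) There are γ > 0 and a polynomial time map from Boolean formulas φ to conjunctions ψ of clauses, each with three literals on distinct variables, with the following property. If φ is satisfiable, so is ψ. Otherwise every truth assignment falsifies at least a fraction γ of the clauses of ψ.

**(C)** (Raz 1998.) If a two-prover one-round game has value at most 1 − γ′, where γ′ > 0, then its r-fold parallel repetition has value at most $\rho^r$. Here ρ < 1 depends only on γ′ and on the sizes of the answer sets.

**(D)** (The strong dispersers of Zuckerman 2007.) For each δ > 0 there is a constant c with the following property. For each fixed s in (0,1) and every sufficiently large power of two N, there is a function $\mathrm{Dis}:\{1,\dots,N\}\times\{1,\dots,D\}\to\{0,1\}^m$, computable in polynomial time, with D ≤ c log N / log(1/s) and with m at least a positive constant times log N. For every set X ⊆ {1,…,N} with $|X|\ge N^\delta$, some h has $|\mathrm{Dis}(X,h)|\ge s2^m$.

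**(E)** (Feige 1997.) For infinitely many n there is a graph on n vertices whose Lovász number exceeds its independence number by a factor $n^{1-o(1)}$. Passing to the complementary graph, for every ε > 0 there is a positive semidefinite matrix M of trace 1, and of some order n, with $v(M)>2n^{1-\varepsilon}\omega(G(M))$.

**(F)** A positive semidefinite matrix supported on a chordal graph H lies in C(H) (Agler et al. 1988). In a directed graph, i and j are d-separated given **Z** exactly when **Z** separates them in the moral graph of the ancestors of {i,j} ∪ **Z**. That graph is formed by joining parents of a common child and dropping directions (Lauritzen et al. 1990; see Spirtes 1995 for cyclic graphs).
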